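\documentclass[reqno,a4paper]{amsart}

\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Payoff Performance of Non-Convergent Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the average payoff of fictitious play in two-player games with equilibrium payoff.
We show that every game can be extended by finitely many side decisions, which do not affect
best responses in the original game, so that all correlated equilibria yield approximately one
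prescribed payoff vector, while all orbits staying a given distance away from the Nash
equilibria of the original game eventually yield approximately another. This covers
continuous- and discrete-time fictitious play as well as exponential weights. The key step is
an identity which expresses the disagreement between the players through their Nash gap.

We also decide the precise assertions in three conjectures of Ostrovski and van Strien on
continuous-time fictitious play in games with a unique, completely mixed equilibrium. Their
bound on the measure of the games in which equilibrium dominates learning is true. Their two
assertions about games with distinct pure best responses fail on an open set of $3\times3$
games. In $6\times 6$ games of this kind, the equilibrium payoff and the payoff of almost every
orbit can be prescribed independently, up to an arbitrarily small error.
\end{abstract}

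\maketitle

Fictitious play (FP), due to Brown~\cite{Brown}, is the learning rule in which each player
responds optimally to the average past play of the opponent. Shapley~\cite{Shapley64} showed
that its orbits may cycle forever without approaching a Nash equilibrium. Whether this should
count as a failure depends on what the players earn in the meantime, and there are examples in
which cycling pays better than equilibrium~\cite{GH,KLPT}. Ostrovski and van
Strien~\cite{OvS} took up this question for games with a unique, completely mixed equilibrium.
They proved that every such game is linearly equivalent to one in which FP does at least as
well as equilibrium, and observed that the reverse statement is false. They found a game in
which equilibrium appears numerically to do better. They conjectured that such games are rare,
and that they do not occur if different pure strategies have different best responses.

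In another direction, Viossat constructed symmetric games in which single-population dynamics
eliminate every strategy used in correlated equilibrium from an open set of initial
conditions~\cite{V08}, or every strategy used in Nash equilibrium from almost all initial
conditions~\cite{V14}. Such an elimination can be turned into a comparison of payoffs. These
games are specially designed, however, and leave open what non-convergence implies in an
arbitrary game.

In this paper we show that staying away from equilibrium can be given any price in any game.
We let each player take a side decision, without changing her best responses in the original
game; linear equivalence is the case in which there is nothing to decide. Given a game and a
distance from its Nash equilibria, we construct side decisions such that, with payoffs in
$[0,1]$, every correlated equilibrium gives both players almost $1$, while every FP orbit
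keeping that distance gives them almost $0$. The values $1$ and $0$ can be exchanged or replaced
by any others, and orbits which do converge earn approximately the equilibrium payoff. The
reason is that learners who stay away from equilibrium disagree in a systematic way: on average,
each thinks that she is further ahead of her opponent than the opponent does. Such mutual
optimism is impossible under a common prior~\cite{MS,SG}, and hence in a correlated equilibrium.

The paper is organized as follows. Section~\ref{sec:notation} fixes notation. In
Section~\ref{sec:disagree} we compute the disagreement between the players, and in
Section~\ref{sec:ce} we use it to prove the main result. The next three sections concern
continuous-time FP and Conjectures 5.3--5.5 of~\cite{OvS}. In Section~\ref{sec:example} we give
an open set of $3\times3$ games violating the assertions about distinct best responses in
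Conjectures 5.4 and 5.5. In Section~\ref{sec:independent} we show that in $6\times6$ games the
violation can be as large as the range of payoffs permits. In Section~\ref{sec:rare} we prove
the measure bound of Conjecture 5.3. Section~\ref{sec:conclusion} discusses what remains open.

\section{Notation and basic facts}\label{sec:notation}

Let $(A,B)$ be an $m\times n$ bimatrix game. The mixed strategies of players A and B are row
vectors $p\in\Sigma^A$ and column vectors $q\in\Sigma^B$, and $\Sigma=\Sigma^A\times\Sigma^B$.
We write $e_j$ for the unit vectors and $\one$ for the column vector of ones. Put
$\bar A(q)=\max_i(Aq)_i$ and $\bar B(p)=\max_j(pB)_j$. The \emph{Nash gap}
\[
N(p,q)=\bar A(q)-pAq+\bar B(p)-pBq
\]
is continuous and non-negative, and it vanishes exactly at the Nash equilibria. A
\emph{correlated equilibrium}~\cite{Aumann} is a distribution on pairs of pure strategies
under which every strategy of positive probability is a best response to the conditional
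distribution of the opponent's strategy. Two games are \emph{linearly equivalent} if one
arises from the other by multiplying each matrix by a positive number and adding constants to
the columns of $A$ and to the rows of $B$.

Let $\U$ be the class of games with a unique Nash equilibrium $(p^*,q^*)$ which is completely
mixed, and let $u_*^A,u_*^B$ be its payoffs. A game lies in $\U$ as soon as all its equilibria
are completely mixed, since the line through two such equilibria would meet the boundary of
$\Sigma$ in a third. As equilibria depend upper semicontinuously on the game, $\U$ is open. We
say that a game has \emph{distinct best responses} if, for each player, the best response to
each pure strategy of the opponent is unique and no two of these coincide.

For a bounded measurable function $f$ let $\av f(t)=\frac1t\int_0^tf$. A prime always denotes
the derivative with respect to $s=\log t$, so that almost everywhere
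\begin{equation}\label{eq:avg}
\av f'=f-\av f .
\end{equation}
A \emph{play} is a measurable map $(x,y)\colon[0,\infty)\to\Sigma$. Its \emph{beliefs} are
$p=\av x$ and $q=\av y$, its \emph{average payoffs} are $\hat u^A=\av{xAy}$ and
$\hat u^B=\av{xBy}$, and its \emph{error} is
\[
\rho=\bar A(q)-xAq+\bar B(p)-pBy\geq0 .
\]

\begin{definition}
A play is an \emph{FP orbit}, with initial belief $(p(1),q(1))$, if $\rho(t)=0$ for almost all
$t\geq1$. It is \emph{$\eta$-fictitious} if $\limsup_{t\to\infty}\av\rho(t)\leq\eta$.
\end{definition}

Discrete-time FP, viewed as a piecewise constant play, has $\rho=O(1/t)$ and is therefore
$0$-fictitious. The same is true of exponential weights, $x_i(t)\propto
x_i(0)\exp(t(Aq(t))_i)$ with all $x_i(0)>0$ and likewise for $y$, which is the replicator
dynamics. Further examples can be found in~\cite{LC,VZ}.

We use two standard facts. First, along an FP orbit
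\begin{equation}\label{eq:affirm}
t\,(\hat u^A-\bar A(q))\quad\text{and}\quad t\,(\hat u^B-\bar B(p))\quad\text{are constant for }t\geq1 ;
\end{equation}
see~\cite{MSS} or the proof of~\cite[Theorem 2.2]{OvS}. Second, beliefs are uniformly Lipschitz
in $s$, and best responses are convex-valued with closed graph. Hence, if we translate plays
in $s$ so that their errors tend to $0$ locally uniformly, then along a subsequence the beliefs
converge to a solution of $p'=x-p$, $q'=y-q$ in which $x$ and $y$ are exact best responses. We
call this a \emph{limit orbit}.

We call a game \emph{generic} if the entries in each column of $A$ and in each row of $B$ are
distinct, and any three rows of $A$ and any three columns of $B$ are affinely independent. For
$m,n\geq2$ such games form an open set of full measure. The next lemma combines the improvement
principle of~\cite{MSela} with a volume argument; compare~\cite{KS,SMK}.

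\begin{lemma}\label{lem:regular}
In a generic game, almost every initial belief has a unique FP orbit, and this orbit is
\emph{regular}: the players use pure strategies, they switch one at a time and finitely often
in bounded time, and each switch is to a strictly better response to the current strategy of the
opponent.
\end{lemma}

\begin{proof}
Let $Z\subset\Sigma$ be the closed set where both players have at least two pure best
responses, or one has at least three. It lies in finitely many affine subspaces of codimension
two. The point $(P,Q)=(tp,tq)$ moves with velocity $(x,y)$. Near a belief outside $Z$ one
player, say B, has a unique best response $j$, and A has at most two candidates $i,i'$. The
difference $(AQ)_i-(AQ)_{i'}$ changes at the non-zero rate $a_{ij}-a_{i'j}$. So until it meets
$Z$, the orbit is unique forwards and backwards and switches as described.

The evolution over a short time $\tau$ is locally a shear
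$(P,Q)\mapsto(P+\psi(Q),Q+\tau e_j)$, or its analogue with the players exchanged. Hence the
evolution from $\Sigma$ to $t\Sigma$ is injective and preserves volume on the set of initial
beliefs whose orbits avoid $Z$ until time $t$. Fix $T$ and a small $r>0$. An orbit which starts
outside $Z$ and first meets it before time $T$ is within $O(r)$ of $Z$ at the last preceding
time of the form $1+kr$. For each $k$ this happens on a set of measure $O(r^2)$, and there are
at most $T/r$ values of $k$. Now let $r\to0$.
\end{proof}

\section{Disagreement along FP orbits}\label{sec:disagree}

Let $F=A-B$, so that $F_{ij}$ is the amount by which A is ahead of B. Player A knows her
strategy $x$ and holds the belief $q$, so she expects this amount to be $xFq$. Player B expects
it to be $pFy$. In a correlated equilibrium the two players' conditional expectations of
$F_{ij}$ have the same mean. For learners they do not.

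\begin{proposition}\label{prop:identity}
Along every play, for almost every $t$,
\[
xFq-pFy=2N(p,q)-2\rho-\bigl(p(A+B)q\bigr)' .
\]
In particular, along every FP orbit,
\[
\lim_{T\to\infty}\frac1{\log T}\int_1^T\bigl(xFq-pFy-2N(p,q)\bigr)\frac{dt}{t}=0 .
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:avg} we have $(pAq)'=xAq+pAy-2pAq$, and likewise for $B$. Therefore
\begin{align*}
xAq-pAy&=2(xAq-pAq)-(pAq)',\\
pBy-xBq&=2(pBy-pBq)-(pBq)'.
\end{align*}
Adding these gives the identity. The second claim follows because $p(A+B)q$ is bounded.
\end{proof}

\begin{remark}
For $A=B$ the identity reduces to the familiar fact that the common payoff increases at the
rate of the Nash gap, which underlies the convergence of FP in games with identical
interests~\cite{MShapley}. In general it says that a bet on the payoff difference looks
favourable to both sides on average, unless the average gap vanishes. That such a bet cannot
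exist under a common prior is the idea of the no-trade theorems~\cite{MS,SG}.
\end{remark}

\section{FP vs.~correlated equilibrium payoff}\label{sec:ce}

In this section we convert the disagreement into a difference in payoffs.

\begin{definition}
A \emph{side extension} of $(A,B)$ is a finite game with pure strategies $(i,\sigma)$ and
$(j,\tau)$, and payoffs of the form
\[
\lambda\,a_{ij}+c(\sigma,j,\tau)\quad\text{and}\quad\mu\,b_{ij}+d(\tau,i,\sigma),\qquad\lambda,\mu>0 .
\]
\end{definition}

If $\sigma$ and $\tau$ take only one value, this is linear equivalence. In general, the choice
of $i$ is optimal exactly when it is a best response in $(A,B)$ to the distribution of $j$,
whatever the side decisions are. So the FP orbits, Nash equilibria and correlated equilibria
of a side extension project to those of $(A,B)$.

For a play of a side extension, or of a game with the same strategies, we write $x,y,p,q$ for
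the marginals on the strategies of $(A,B)$, and $N(t)$ for the Nash gap of $(p(t),q(t))$ in
$(A,B)$. Payoff vectors are compared in the maximum norm.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be any bimatrix game, let $\gamma,\eps>0$ and let $v,w\in(0,1)^2$. Then there are
$\eta>0$ and a side extension $\Gamma$ with payoffs in $(0,1)$ such that, in $\Gamma$ and in all
games sufficiently close to it, every correlated equilibrium has payoffs within $\eps$ of $v$,
and every $\eta$-fictitious play satisfies the following.
\begin{enumerate}
\item If $\liminf N(t)\geq\gamma$, then $(\hat u^A,\hat u^B)$ is within $\eps$ of $w$ for all large $t$.
\item If $\limsup\frac1{\log T}\int_1^TN(t)\frac{dt}t\geq\gamma$, then $(\hat u^A,\hat u^B)$ is
within $\eps$ of $w$ for arbitrarily large $t$.
\item If $\limsup N(t)\leq\gamma/8$, then $(\hat u^A,\hat u^B)$ is within $\eps$ of $v$ for all large $t$.
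\end{enumerate}
\end{theorem}

By compactness, all plays whose beliefs eventually keep a given distance from the Nash
equilibria of $(A,B)$ satisfy the hypothesis of (1) with the same $\gamma$. Part (3) shows that
the gain or loss is caused by non-convergence in the original game, and not by an unrelated
cycle hidden in the side decisions.

We now describe the extension. Each player forecasts the other's strategy and chooses a level.
She raises her level above the opponent's when she finds the opponent optimistic, and lowers it
otherwise. Rescaling $A$, $B$ and $\gamma$ by a common factor and adding a constant to all
payoffs, we may assume that the entries of $A$ and $B$ lie in $[0,1]$. Put
\[
M=4/\gamma,\qquad h=\frac{1}{2M\sqrt{\max\{m,n\}}},\qquad K=8M+9 .
\]
In each of $\Sigma^A$ and $\Sigma^B$ fix a finite set of \emph{forecasts} which comes within
Euclidean distance $h$ of every point. Let $L$ be a positive integer. A strategy of A is a
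triple $(i,\tilde q,k)$ and a strategy of B is a triple $(j,\tilde p,l)$, where
$\tilde q\in\Sigma^B$ and $\tilde p\in\Sigma^A$ are forecasts and $k,l\in\{0,\dots,L\}$. The
\emph{optimism} of these strategies is
\[
\alpha=(F\tilde q)_i,\qquad\beta=-(\tilde pF)_j,
\]
respectively, and $|\alpha|,|\beta|\leq1$. Using the quadratic scoring rule~\cite{Brier}, define
\begin{align*}
U^A&=a_{ij}-|\tilde q-e_j|^2-(k-l-M\beta+2)^2,\\
U^B&=b_{ij}-|\tilde p-e_i|^2-(l-k-M\alpha+2)^2 .
\end{align*}
This is a side extension. Against a mixed strategy of B under which $j$ has distribution $q$,
the expectation of $U^A$ is, up to a term that A does not control,
\begin{equation}\label{eq:split}
(Aq)_i-|\tilde q-q|^2-(k-\theta)^2,\qquad\text{where }\theta=\E(l+M\beta)-2 .
\end{equation}
So A faces three separate decisions, and the same holds for B. We need two lemmas about this game.

\begin{lemma}\label{lem:ce}
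Every correlated equilibrium of $(U^A,U^B)$ satisfies $\E(k+l)\leq9M^2/4$.
\end{lemma}

\begin{proof}
Condition on the strategy of A, and apply~\eqref{eq:split} to the conditional distribution of the
strategy of B. The forecast is within $h$ of $q$, so $\alpha$ differs from the conditional
expectation of $F_{ij}$ by at most $h\sqrt n\leq1/(2M)$. Together with the same argument for B
this gives
\begin{equation}\label{eq:notrade}
\E(k\alpha+l\beta)\leq\E\bigl((k-l)F_{ij}\bigr)+\frac{\E(k+l)}{2M}.
\end{equation}
Moreover, $k$ is a level nearest to $\theta$, so either $k=0$ or $k\leq\theta+\frac12$. Hence
$\E\bigl(k(k-l-M\beta+\frac32)\bigr)\leq0$. Adding the corresponding inequality for B, we get
\[
\E(k-l)^2+\tfrac32\E(k+l)\leq M\,\E(k\beta+l\alpha).
\]
Now $k\beta+l\alpha=(k-l)(\beta-\alpha)+k\alpha+l\beta$. By~\eqref{eq:notrade} the right-hand
side is therefore at most $3M\,\E|k-l|+\frac12\E(k+l)$. It follows that
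\[
\E(k+l)\leq\E\bigl(3M|k-l|-(k-l)^2\bigr)\leq 9M^2/4.\qedhere
\]
\end{proof}

Along a play we write $k,l,\alpha,\beta$ for the expectations of these quantities under the
current mixed strategies.

\begin{lemma}\label{lem:levels}
There is $\eta_0>0$ such that every $\eta_0$-fictitious play of $(U^A,U^B)$ has the following
properties. Under the hypothesis of Theorem~\ref{thm:main}(1) we have $\av k,\av l\geq L-2K$
for all large $t$. Under that of (2), the same holds for arbitrarily large $t$. Under that of
(3), we have $\av k,\av l\leq2K$ for all large $t$.
\end{lemma}

\begin{proof}
Let $\rho$ be the error of the play in $(U^A,U^B)$. By~\eqref{eq:split}, it bounds the expected
loss in each of the six decisions, and also the error of the marginal play in $(A,B)$.

The expectation of $|\tilde q-q|^2$ is at most $h^2+\rho$, so that of $|\tilde q-q|$ is at most
$h+\rho/(2h)$. Hence $M|\alpha-xFq|\leq\frac12+\rho/(4h^2)$, and the same bound holds for
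$M|\beta+pFy|$. Put
\[
\Phi=M\bigl(p(A+B)q+\av{\alpha+\beta}\bigr),\qquad C=2+2M+\frac1{2h^2},
\]
and note that $|\Phi|\leq4M$. Proposition~\ref{prop:identity} and~\eqref{eq:avg} give
\begin{equation}\label{eq:drift}
\bigl|M\av{\alpha+\beta}+\Phi'-2MN\bigr|\leq1+(C-2)\rho .
\end{equation}
We take $\eta_0=1/(4C)$, and consider only times so large that $C\av\rho\leq\frac12$.

The targets for the two levels are $\theta_A=\av l+M\av\beta-2$ and
$\theta_B=\av k+M\av\alpha-2$. Let $\pi$ be the nearest-point projection of $\R$ onto $[0,L]$.
For $z\in[0,L]$ we have $(z-\theta)^2\geq(z-\pi\theta)^2+(\pi\theta-\theta)^2$, while the best
integer level has loss at most $\frac14+(\pi\theta-\theta)^2$. So the mean square distance of
each level from its projected target is at most $\frac14+\rho$, and
\begin{equation}\label{eq:levels}
|k-\pi\theta_A|\leq\tfrac12+\rho,\qquad|l-\pi\theta_B|\leq\tfrac12+\rho .
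\end{equation}

We first show that the average levels stay close to each other. By~\eqref{eq:levels}, both
$|k-\av l|$ and $|l-\av k|$ are at most $M+\frac52+\rho$. The difference $D=\av k-\av l$ satisfies
$D'=(k-\av l)-(l-\av k)-2D$. Hence
\[
\bigl(|D|-2\av\rho\bigr)'\leq2M+5-2\bigl(|D|-2\av\rho\bigr),
\]
and since $2\eta_0\leq\frac14$, eventually $|D|\leq M+3$. From then on both targets are within
$2M+4$ of $S/2$, where $S=\av k+\av l$.

Next we follow $S$. We have $S'=k+l-S$ and $\theta_A+\theta_B=S+M\av{\alpha+\beta}-4$. Since
$\pi\theta\geq\theta$ for $\theta\leq L$ and $\pi\theta\leq\theta$ for $\theta\geq0$, the
bounds~\eqref{eq:drift} and~\eqref{eq:levels} give
\begin{align*}
(S+\Phi)'&\geq2MN-6-C\rho&&\text{if }\theta_A,\theta_B\leq L,\\
(S+\Phi)'&\leq2MN-2+C\rho&&\text{if }\theta_A,\theta_B\geq0 .
\end{align*}
Let $Y_\pm=S+\Phi\pm C\av\rho$, so that $|Y_\pm-S|\leq4M+\frac12$. If $Y_+\leq2L-K$, then
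$S/2\leq L-2M-4$ and both targets are at most $L$. If $Y_-\geq K$, then both are non-negative.
Using~\eqref{eq:avg} once more, we find that for large $t$
\begin{align*}
Y_+'&\geq2MN-\tfrac{13}2&&\text{whenever }Y_+\leq2L-K,\\
Y_-'&\leq2MN-\tfrac32&&\text{whenever }Y_-\geq K .
\end{align*}

Recall that $2M\gamma=8$. In case (1), $Y_+$ reaches $2L-K$ and does not fall below it again. In
case (2), $Y_+$ cannot stay below $2L-K$ from some time on, because integrating the first
inequality would make it unbounded above. Whenever $Y_+\geq2L-K$ we have $S\geq2L-2K$, and so
both average levels are at least $L-2K$. In case (3), eventually $Y_-\leq K$, and so $S\leq2K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $L$ so large that $9M^2/4$ and $2K$ are less than $\eps L/4$. Let $\Gamma$ have the payoffs
\[
\delta U^A+v_1+(w_1-v_1)\frac lL\qquad\text{and}\qquad\delta U^B+v_2+(w_2-v_2)\frac kL,
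\]
where $\delta>0$ is so small that these lie in $(0,1)$ and $\delta|U^A|,\delta|U^B|<\eps/4$.
Then $\Gamma$ is a side extension of $(A,B)$, and it is linearly equivalent to $(U^A,U^B)$. It
has the same correlated equilibria, and errors are multiplied by $\delta$. By
Lemmas~\ref{lem:ce} and~\ref{lem:levels}, all assertions hold in $\Gamma$ with $\eps/2$ in place
of $\eps$, for $\delta\eta_0$-fictitious plays.

Put $\eta=\delta\eta_0/2$. An $\eta$-fictitious play of a sufficiently close game is
$\delta\eta_0$-fictitious in $\Gamma$, and its average payoffs in the two games differ by less
than $\eps/2$. Finally, the set of correlated equilibria depends upper semicontinuously on the game.
\end{proof}

\begin{remark}
Players who respond to calibrated forecasts approach the set of correlated equilibria~\cite{FV},
so in $\Gamma$ they earn approximately $v$. If we take for $(A,B)$ the game of the next section,
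then FP in $\Gamma$ earns approximately $w$ from almost every initial belief.
\end{remark}

\section{FP worse than Nash equilibrium: an example}\label{sec:example}

We now turn to the class $\U$. Conjecture 5.4 of~\cite{OvS} asserts that in a game in $\U$ with
distinct best responses, the equilibrium does not Pareto dominate typical FP orbits.
Conjecture 5.5 asserts that in such a game typical orbits even dominate the equilibrium in
average payoff. Consider the symmetric game with strategies $0,1,2$ given by
\begin{equation}\label{eq:game}
A=\begin{pmatrix}-2&8&-36\\-1&7&-39\\-3&10&-40\end{pmatrix},\qquad B=A^\top .
\end{equation}
It is generic, and the best response to $j$ is $j+1$ modulo $3$. It has the equilibrium in which
both players use $(10,7,1)/18$, with payoff zero.

\begin{theorem}\label{thm:example}
Every game sufficiently close to~\eqref{eq:game} lies in $\U$ and has distinct best responses.
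For almost every initial belief, its FP orbit satisfies
\[
\limsup_{t\to\infty}\hat u^A(t)\leq u_*^A-\tfrac1{20}\quad\text{and}\quad
\limsup_{t\to\infty}\hat u^B(t)\leq u_*^B-\tfrac1{20}.
\]
\end{theorem}

\begin{proof}
We treat the game~\eqref{eq:game} first. Let
\[
g=(g_1,g_2)=t\bigl((Aq)_0-(Aq)_1,\ (Aq)_0-(Aq)_2\bigr),
\]
and define $h$ in the same way for B. A player uses $0$, $1$ or $2$ according to which of $0$,
her first coordinate and her second coordinate is smallest. Her vector moves with velocity
\[
(-1,1),\qquad(1,-2),\qquad(3,4)
\]
when the opponent uses $0$, $1$, $2$ respectively. Moreover $t\bar A(q)=\Psi(g)$ and
$t\bar B(p)=\Psi(h)$, where $\Psi$ is the convex function
\[
\Psi(g)=\max\{0,-g_1,-g_2\}-4g_1-6g_2 .
\]

If $q$ is supported on $\{0,1\}$, $\{1,2\}$ or $\{2,0\}$, then $3g_1+2g_2<0$, $g_1>0$ or $g_2>0$
respectively. So against a strategy with proper support $J$, all best responses lie in $J+1$.
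An equilibrium which is not completely mixed would give a proper support with $J\subset J+2$,
which is impossible. Thus the game lies in $\U$. By Lemma~\ref{lem:regular} it remains to
study regular orbits.

\medskip\noindent\emph{Step 1: the orbit reaches the profile $(0,0)$.}
There is no pure equilibrium, so every profile is left in finite time. The profiles $(1,1)$
and $(2,2)$ are never entered, since there both players use their worst response. Inspecting the
better responses, we see that the orbit eventually consists of stays at $(0,0)$ and of
\[
\text{A-excursions }(1,0)\to(1,2)\to(0,2),\qquad\text{B-excursions }(0,1)\to(2,1)\to(2,0).
\]
An excursion is followed either by $(0,0)$ or directly by an excursion of the other kind.

Consider an A-excursion which starts with $g_1=-G\leq0$ and $h=(a,H)$, where $a,H\geq0$ and
$g_2\geq g_1$. It spends time $H/2$ at $(1,0)$ and time $G/3+H/6$ at $(1,2)$. On reaching $(0,2)$
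we therefore have
\[
g_1=0,\qquad g_2\geq G/3,\qquad h_1+h_2=a+(H-G)/3 .
\]
At $(0,2)$ the sum $h_1+h_2$ is constant and $g_2$ increases. If the sum is positive, the orbit
goes to $(0,0)$; this is so whenever $H>G$. If it is negative, a B-excursion starts when
$h_1=h_2$. Its data, with the players exchanged, satisfy $G^*\leq G/6$ and $H^*\geq G/3$, where
$G>0$. Hence $H^*>G^*$, and this excursion is followed by $(0,0)$. An excursion starting from
$(0,0)$ has $G=0<H$, so from then on every excursion returns to $(0,0)$.

\medskip\noindent\emph{Step 2: the excursions alternate.}
An A-excursion from $(0,0)$ takes time $H$, and the successive corners of the path $(g;h)$ are
\begin{equation}\label{eq:corners}
\begin{gathered}
(0,\,b;\ a,\,H),\qquad\bigl(-\tfrac H2,\,b+\tfrac H2;\ a+\tfrac H2,\,0\bigr),\\
\bigl(0,\,b+\tfrac{7H}6;\ a+\tfrac{2H}3,\,-\tfrac H3\bigr),\qquad
\bigl(H,\,b+\tfrac{5H}2;\ a+\tfrac H3,\,0\bigr),
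\end{gathered}
\end{equation}
where $a,b>0$. If $a>2H/3$, another A-excursion follows, with the same $H$ and with $a$ reduced by
$2H/3$. So after finitely many repetitions $a<2H/3$; equality would be a simultaneous switch.
Then, after a stay of length $a+H/3$, a B-excursion follows with the data
\begin{equation}\label{eq:return}
H^*=\tfrac{17}6H+a+b,\qquad a^*=\tfrac23H-a,\qquad b^*=a+\tfrac13H .
\end{equation}
Since $a^*<2H/3$ and $H^*>2H$, we have $a^*<2H^*/3$. Hence the two kinds of excursion alternate
from now on.

\medskip\noindent\emph{Step 3: the payoffs.}
Let $H_k,a_k,b_k$ be the successive data. By~\eqref{eq:return} we have
$a_{k+1}+b_{k+1}=H_k$, and therefore, for all large $k$,
\[
2H_k\leq H_{k+1}\leq4H_k,\qquad a_k+b_k\leq H_k,\qquad b_k\geq H_k/12 .
\]
The $k$th excursion and the following stay last at most $2H_k$ together, so $t\leq5H_k$ during
them if $k$ is large. At the corners~\eqref{eq:corners} we have $\Psi(g)\leq-6b$ and
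$\Psi(h)\leq-H/3$. By convexity, $\Psi(g)$ and $\Psi(h)$ are at most $-H_k/3$ throughout the $k$th
excursion and the following stay. Thus $\bar A(q)$ and $\bar B(p)$ are eventually at most $-1/15$,
and the claim follows from~\eqref{eq:affirm}.

\medskip\noindent\emph{Step 4: nearby games.}
These are generic, lie in $\U$ and have the same better responses. The velocities change
slightly. The function $t(\bar A(q)-u_*^A)$ is given by $\Psi$ with a slightly different linear
part, and similarly for B. All formulas above remain linear, with coefficients close to the
displayed ones, and the conclusions drawn from them hold with room to spare.

The one exception is the exact preservation of $H$ when an excursion is repeated in Step 2, and
this persists too. Let $g_1$ have velocities $-\alpha_0,\alpha_2$ against $0,2$, and let $h_2$ have
velocities $\beta_0,-\beta_1$ against $0,1$. Then
\[
\max\{\beta_0g_1,-\beta_1g_1\}+\max\{\alpha_0h_2,-\alpha_2h_2\}
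\]
is constant during A-excursions and stays at $(0,0)$, and it equals $\alpha_0H$ at the start of
each of these excursions. The same applies to B-excursions.
\end{proof}

\section{FP payoff can be unrelated to Nash equilibrium payoff}\label{sec:independent}

The loss in Theorem~\ref{thm:example} is small compared with the range of the payoffs. We now
show that, even with distinct best responses, the equilibrium payoff places no restriction on
what FP earns. The idea is to let a cycle like Shapley's keep FP off certain profiles, and to
let the payoffs at those profiles determine the equilibrium.

\begin{theorem}\label{thm:independent}
For all $v,w\in(0,1)^2$ and $\eps>0$ there is a non-empty open set of $6\times6$ games in $\U$,
with entries in $(0,1)$ and distinct best responses, which have the following property. The
equilibrium payoffs are within $\eps$ of $v$, and for almost every initial belief the average
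payoffs of FP are within $\eps$ of $w$ for all large $t$.
\end{theorem}

\begin{proof}
The strategies are pairs $(i,k)$ and $(j,l)$ with \emph{classes} $i,j\in\mathbb Z/3$ and with
$k,l\in\{0,1\}$. For $\theta\in(0,1)$ let $G_\theta(k,l)=(k-\theta)(l-\theta)$. In the zero-sum game
$G_\theta$, the unique equilibrium has both players choosing $1$ with probability $\theta$. Let
$c_{ij}$ be $-1$, $\kappa$ or $0$ for $j=i$, $i+1$ or $i-1$ respectively, and give the players the payoffs
\[
c_{ij}+\delta z\quad\text{and}\quad c_{ji}-\delta z,\qquad\text{where }
z=G_{1-\theta}(k,l)+R\,1_{\{i=j\}}\,G_\theta(k,l).
\]
We fix $\theta<\min\{\eps/4,1/2\}$ and $R>4/\theta$. Then we choose $\kappa>0$ small, and finally
$\delta>0$ small, in particular with $\delta(1+R)<\kappa/5$. The best response of A to $(j,l)$ is
$(j-1,l)$, and that of B to $(i,k)$ is $(i-1,1-k)$. So the best responses are distinct.

Consider first the equilibria. In the game $(c,c^\top)$, all best responses to a strategy with
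proper support $J$ lie in $J-1$. As in Section~\ref{sec:example}, its only equilibrium is
therefore the uniform one. So for small $\delta$, every equilibrium of our game gives every class
a probability $p_i,q_i\geq1/4$. Let $\xi$ and $\zeta$ be the probabilities of $k=1$ and $l=1$, and let
$\xi_i,\zeta_i$ be these probabilities conditional on class $i$. The advantage of $(i,1)$ over
$(i,0)$ is, for A and B respectively,
\begin{equation}\label{eq:advantage}
\delta\bigl(\zeta-1+\theta+Rq_i(\zeta_i-\theta)\bigr)\quad\text{and}\quad
-\delta\bigl(\xi-1+\theta+Rp_i(\xi_i-\theta)\bigr).
\end{equation}
If $\zeta_i>\theta+4/R$, this forces $\xi_i=1$ and then $\zeta_i=0$. If $\zeta_i<\theta-4/R$, it
forces $\xi_i=0$ and then $\zeta_i=1$. Both are contradictions, and the same argument applies
to $\xi_i$. Hence $0<\xi_i,\zeta_i<2\theta$ for all $i$. So the game and all nearby games lie in
$\U$, and their equilibria have $\xi,\zeta<2\theta$.

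Now consider a regular FP orbit of a nearby generic game, whose entries we may take to be within
$\kappa/4$ of $c_{ij}$ and $c_{ji}$. The orbit cannot keep $i=j$ forever, and a better response
never leads from $i\neq j$ to $i=j$. So eventually $i\neq j$, and by~\eqref{eq:affirm} we have
$\liminf\bar A(q)\geq-\kappa/4$. While A uses class $i$, we have $\bar A(q)\leq-q_i+5\kappa/4$.
Hence at large times the class $i$ used by A has $q_i\leq2\kappa$, and similarly for B.
By~\eqref{eq:advantage}, if the perturbation is small enough, the choices of $k$ and $l$ then form
a play of $G_{1-\theta}$ whose error is eventually at most $6\kappa R$.

If $\kappa$ is small enough, depending only on $\theta$ and $R$, every such play eventually has
both beliefs within $\theta$ of $1-\theta$. Otherwise, letting $\kappa\to0$, we would obtain a limit
orbit of $G_{1-\theta}$ which is defined for all $s\in\R$ and has $N>0$ at $s=0$. In a zero-sum
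game~\eqref{eq:affirm} shows that $e^sN$ is constant, so $N$ would be unbounded as $s\to-\infty$.
We conclude that $\av k,\av l\geq1-2\theta$ for all large $t$.

Finally, multiply all payoffs by a small positive number, and add $v_1+(w_1-v_1)l$ to those of A
and $v_2+(w_2-v_2)k$ to those of B. This linear equivalence maps the open set of nearby generic
games to an open set with the required properties.
\end{proof}

\section{FP is rarely worse than Nash equilibrium}\label{sec:rare}

Following~\cite{OvS}, we call an FP orbit of a game in $\U$ \emph{dominated} if
$\bar A(q(t))<u_*^A$ and $\bar B(p(t))<u_*^B$ for all large $t$. By~\eqref{eq:affirm}, this is the
case whenever $\limsup\hat u^A<u_*^A$ and $\limsup\hat u^B<u_*^B$. Conjecture 5.3 of~\cite{OvS}
bounds by $0.01$ the Lebesgue measure of the $n\times n$ games in $\U$, with entries in $[0,1]$,
whose typical orbits are dominated. This bound holds even if a single dominated orbit is enough.

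\begin{theorem}\label{thm:rare}
Consider the $n\times n$ games in $\U$ with entries in $[0,1]$ which have at least one dominated FP
orbit. They form a null set for $n=2$. Their outer measure is at most $1/192$ for $n=3$, and at
most $2\cdot4^{-n}\leq1/128$ for $n\geq4$.
\end{theorem}

For $n\geq4$ the class $\U$ is itself this small, so the dynamics matters only for $n\leq3$. There
we need a variant of Berger's result on $2\times n$ games~\cite{Berger}, for which we include a proof.

\begin{lemma}\label{lem:tworows}
Suppose that from some time on, an FP orbit of a generic game uses only rows in a set $I$ with
$|I|\leq2$. Then the game has a Nash equilibrium which uses only rows in $I$.
\end{lemma}

\begin{proof}
The case $|I|=1$ is clear, so let $I=\{1,2\}$. Pass to a limit orbit, on which $p$ and $x$ are
supported on $I$. Put $\xi=p_1$ and $d(q)=(Aq)_1-(Aq)_2$, and let
\[
\Delta=\bar A(q)-pAq=\max\{d(q),0\}-\xi\,d(q)\geq0 .
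\]
Almost everywhere, $\Delta=\xi'd(q)$ and $\Delta'=\xi'd(y)-2\Delta$. Except at finitely many values of
$\xi$, the best response $y$ is a pure strategy determined by $\xi$, and then $d(y)=\varphi(\xi)$ for
a step function $\varphi$ without zeros. We have $\xi'=0$ almost everywhere on the set of times at
which $\xi$ takes an exceptional value. Hence
\[
\Bigl(\int_0^\xi\varphi-\Delta\Bigr)'=2\Delta .
\]
So the Lipschitz function $\Delta$ is integrable as $s\to\infty$, and it tends to $0$. On a further
limit orbit we have $\Delta\equiv0$, hence $\xi'd(y)=0$ almost everywhere, and so $\xi$ is constant.
Then $q$ approaches the set of best responses to the constant $p$, and every limit point is an
equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
We regard the entries as independent uniform random variables, and discard the null set of games
which are degenerate, singular or not generic. The indices of the equilibria then sum to $1$, and a
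completely mixed equilibrium has index $(-1)^{n+1}\operatorname{sign}(\det A\det B)$;
see~\cite{Shapley74}. Exchanging two rows of $A$, with $B$ fixed, preserves the measure and the
completely mixed equilibrium, but reverses its index. So if a set of games with a completely mixed
equilibrium is invariant under this exchange, then at most half of it lies in $\U$.

Subtract $\frac12$ from all entries of $A$ and call the result $A_1$. Almost surely, a completely
mixed $q^*$ making A indifferent exists exactly when the coordinates of $A_1^{-1}\one$ all have the
same sign. Changing the sign of a column of $A_1$ preserves the measure and changes the sign of one
coordinate, so this event has probability $2^{1-n}$. The same holds independently for $B$. Hence
$\U$ has measure at most $\frac12\cdot4^{1-n}$, which settles the case $n\geq4$.

Let $n\leq3$, and suppose that there is a dominated orbit. The row vector
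$r=u_*^A\one^\top A^{-1}$ satisfies $rA=u_*^A\one^\top$ and $\sum r_i=1$. Therefore
\[
\bar A(q)-u_*^A=\sum_ir_i\bigl(\bar A(q)-(Aq)_i\bigr).
\]
At every large time, some row $i$ with $r_i<0$ thus fails to be a best response. If $r$ had only
one negative coordinate, that row would eventually be abandoned, and Lemma~\ref{lem:tworows} would
give an equilibrium which is not completely mixed. So $r$ has two negative coordinates. This is
impossible for $n=2$.

For $n=3$, let $a_1,a_2,a_3$ be the rows of $A$, and suppose that $r_1,r_2<0$. Then
$r_3=1+|r_1|+|r_2|$ and
\[
r_3a_3=|r_1|a_1+|r_2|a_2+u_*^A\one^\top,\qquad0\leq u_*^A\leq1 .
\]
So $a_3$ lies in the tetrahedron with vertices $a_1$, $a_2$, $0$ and $\one^\top$, whose volume is
$|\det(a_1,a_2,\one^\top)|/6$. After the entries are centred at $\frac12$, this determinant is a sum
of six uncorrelated terms of mean zero and variance $1/144$. Its expected absolute value is
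therefore at most $1/\sqrt{24}$. Allowing for the three choices of the row, the probability that
$q^*$ is completely mixed and $r$ has two negative coordinates is at most $1/\sqrt{96}$. The
corresponding event for $B$ is independent and satisfies the same bound. Both events are
invariant under exchanging rows of $A$, which gives the bound $\frac12\cdot\frac1{96}$.
\end{proof}

Theorem~\ref{thm:rare} owes much to the rarity of $\U$ itself. For Gaussian payoffs there is also a
bias in favour of FP within $\U$. Let $A_0$ arise from $A$ by subtracting the column means, and
$B_0$ from $B$ by subtracting the row means.

\begin{proposition}\label{prop:gauss}
Let the entries of an $n\times n$ game be independent standard normal variables, conditioned on the
game lying in $\U$. Select an FP orbit as a measurable function of $(A_0,B_0)$. Then
$\E\bar A(q(t))\geq\E u_*^A$ and $\E\bar B(p(t))\geq\E u_*^B$ for every $t$, and the orbit is
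dominated with probability at most $1/4$.
\end{proposition}

\begin{proof}
Membership of $\U$, the equilibrium and the FP orbits depend only on $(A_0,B_0)$. The vectors $c$ of
column means of $A$ and $d$ of row means of $B$ are centred Gaussian, and they are independent of
each other and of $(A_0,B_0)$. Since $A_0q^*=0$,
\[
\bar A(q)-u_*^A=\max_i(A_0q)_i+c\,(q-q^*).
\]
The first term is non-negative, because the entries of $A_0q$ sum to zero. Given $(A_0,B_0)$, the
second is symmetric about $0$, and it is independent of the corresponding term for B. This proves
the inequalities for the expectations. It also shows that at any fixed time both players are below
their equilibrium payoffs with probability at most $1/4$. The last claim follows by Fatou's lemma.
\end{proof}

\section{Concluding remarks on non-convergence and payoff}\label{sec:conclusion}

One may hope to dispense with convergence by showing that learning pays at least as well as
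equilibrium. Theorem~\ref{thm:main} limits what such an argument can achieve. Suppose that in some
game the Nash gap of an FP orbit does not tend to zero on average in logarithmic time. Then there
is a side extension in which every FP orbit lying over it earns almost nothing at arbitrarily late
times, although all correlated equilibria pay almost the maximum. There is another side extension
in which the opposite happens. A payoff guarantee for non-convergent FP must therefore depend on
features of the game which play no part in the original best responses.
Proposition~\ref{prop:gauss} is of this kind, since it rests on the symmetry of the non-strategic
part of the payoffs.

Two questions remain. Our side extension is large, since the number of forecasts is exponential in
the number of strategies, and it would be useful to know how small it can be made. Also,
Conjecture 5.5 of~\cite{OvS} begins with the informal statement that FP dominates equilibrium in
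most games in $\U$. We have disproved the sufficient condition proposed there, but we have not
decided this statement. A precise version would ask whether, for Gaussian games conditioned on
$\U$, the probability that FP earns more than equilibrium tends to $1$ as $n\to\infty$.

\end{document}
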